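\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lq}[1]{\left\|#1\right\|_{L^q}}
\newcommand{\Dep}{\mathcal{E}_{\mathrm{Dep}}}
\begin{document}

\title{Dimension-Free Quantum Differential Privacy via the Shot Noise of Arbitrary Covariant Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum measurements are random, and it has been proposed that this shot noise can protect private data. For general measurements, however, the known privacy budgets grow with the dimension $D$, which is exponential in the number of qubits. In this paper, we show that this dependence disappears whenever the measurement has no preferred basis. Take $n$ shots of a circuit with a fixed rate of depolarizing noise, rotate them by one Haar-random unitary, measure them jointly in any way that does not depend on the unitary, and publish both the outcome and the unitary. For inputs at trace distance $d$, we prove $(\epsilon,\delta)$-differential privacy with $\epsilon=d\min\{\sqrt{nD},n^{3/4}\}$, up to a power of $\ln(n/\delta)$. For pure inputs the budget is $d\sqrt n$. Both rates are optimal up to logarithms. Consequently, every unitarily covariant algorithm is private on a depolarized state without modification, and every unitarily invariant learning task can be solved privately with no additional copies. The classical analogue is false. The proof shows that copies of the maximally mixed state contain large hidden eigenspaces with prescribed eigenvalues.
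\end{abstract}

\section{Introduction}

Quantum algorithms are increasingly designed to run on sensitive data. Such an algorithm prepares a state from the data many times, measures these shots, and publishes a classical result. The result is random even on a perfect device. It is natural to ask how much this randomness hides about the data.

Differential privacy (DP) \cite{dwork} makes the question precise. Zhou and Ying \cite{zy} introduced quantum differential privacy (QDP) for inputs at trace distance at most $d$. They proved that one use of a depolarizing channel with rate $p$ in dimension $D$ has budget
\begin{equation}\label{eq:zy}
\epsilon=\ln\left(1+\tfrac{1-p}{p}\,dD\right).
\end{equation}
Later bounds allow $\delta>0$ and cover other channels \cite{hrf,adk}; see the survey \cite{survey}. For depolarizing noise and arbitrary measurements, they keep the factor $D$ unless $\delta$ is comparable to $d$. On many qubits they therefore give little protection.

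Li et al.~\cite{li} proposed to count the measurement itself as a source of privacy, and to control the budget through the number of shots $n$. They studied the average outcome of one projection operator under a normal approximation. Their bounds depend on the outcome probability and, in the noisy case, again on $D$. Shot noise has since been studied for counting queries \cite{mab} and gradient estimation \cite{ngo,sgk}. Depolarized classical shadows have been analyzed under local privacy, at a cost that grows with $D$ \cite{nbl}.

Each of these works on shot noise treats a particular measurement. This leaves the general question behind \cite{li}: when does measuring create privacy that the noisy state does not have, and how many shots can then be afforded? We show that one symmetry condition is enough. The measurement may be adaptive, entangled across all shots, and designed by the adversary, as long as it is not aligned with the basis of the data. To our knowledge, no dimension-free guarantee with negligible $\delta$ was known for this class. Our contributions are as follows.
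\begin{itemize}
\item We prove that after a random rotation, which is published, every measurement is private as if the dimension were $\min\{D,\sqrt n\}$ (Theorem~\ref{thm:main}). For fixed $p$ the budget is $d\min\{\sqrt{nD},n^{3/4}\}$ up to logarithms. For pure inputs it is $d\sqrt n$ (Theorem~\ref{thm:pure}).
\item We deduce that all covariant algorithms are private on depolarized states as they stand. We also make any algorithm for a unitarily invariant task private, using noise so weak that most runs contain no error (Corollaries~\ref{cor:cov} and~\ref{cor:task}).
\item We show that both rates are optimal up to logarithms (Theorem~\ref{thm:lower}), and that the rotation, the noise and a positive $\delta$ are each necessary.
\end{itemize}

Several earlier ideas are related to ours. That a measurement made before the basis is announced learns little underlies quantum data locking \cite{hlsw}. Here the measurement may learn a great deal, even the whole state, and we bound likelihood ratios between neighbors. Finding look-alikes of the data inside the noise is a standard device in the shuffle model \cite{bbgn,fmt}. The exponent $3/4$ matches the $n^{3/2}$ growth of information that Chen, Li and Liu \cite{cll} found for joint measurements near the maximally mixed state; see also \cite{nz}. Those bounds average over the directions in which the state may move. Privacy needs a tail bound in every direction at every state.

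Section II gives the model and the standard tools. Section III proves the privacy guarantees. Section IV shows that they are tight, and Section V concludes.

\section{PRELIMINARIES}

In this section, we describe the mechanism and collect the known facts that we use. The letters $C,c$ denote positive universal constants that may change from line to line. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms, and $x_+=\max\{x,0\}$.

\subsection{Quantum Computing and Measurement}

The data are encoded in a state $\rho$ on $H=\mathbb C^D$, with $D\ge2$. Two states are \emph{neighbors} if $\tau(\rho,\sigma)=\frac12\|\rho-\sigma\|_1\le d$. A circuit cannot increase this distance, so we regard it as part of the encoding. It is followed by depolarizing noise
\[
\Dep(\rho)=(1-p)\rho+\frac pD I,\qquad 0<p\le1 .
\]
A measurement of $n$ shots is a positive operator-valued measure $M$ on $H^{\otimes n}$. This includes adaptive and entangled strategies, further noise, and classical post-processing. We write $M(dx)=M_x\,dx$, where $dx$ is the finite measure $\Tr M$.

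The measurement is \emph{covariant} if the unitary group acts on its outcomes and $M(U\cdot\mathcal S)=U^{\otimes n}M(\mathcal S)U^{\dagger\otimes n}$ for all events $\mathcal S$.

\subsection{Quantum Differential Privacy}

\begin{Definition}[QDP \cite{zy}]
A mechanism $\mathcal A$ with classical output satisfies $(\epsilon,\delta)$-QDP if, for all neighbors $\rho,\sigma$ and all events $\mathcal S$,
\[
\Pr[\mathcal A(\rho)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(\sigma)\in\mathcal S]+\delta .
\]
\end{Definition}

As in \cite{li}, changing the input changes all $n$ shots.

\begin{Definition}[Scrambled measurement]
Given a measurement $M$, the mechanism $\mathcal A_M$ draws one Haar-random unitary $U$ on $H$ and measures $(U\Dep(\rho)U^\dagger)^{\otimes n}$ with $M$. It publishes $y=(x,U)$, where $x$ is the outcome.
\end{Definition}

Put $M_y=U^{\dagger\otimes n}M_xU^{\otimes n}$ and $dy=dx\,dU$. Then $\int M_y\,dy=I$, and the output has the positive density $\Tr(M_y\omega^{\otimes n})$, where $\omega=\Dep(\rho)$. Since $U$ is published, the rotation hides nothing from someone who still holds the quantum state. Any gain in privacy comes from the measurement.

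\subsection{Batches of Shots and Their Shapes}

It is convenient to let the number of registers be random. A \emph{batch} is a density operator $\Xi=\bigoplus_k\Xi_k$ on $\bigoplus_{k\ge0}H^{\otimes k}$ in which each $\Xi_k$ commutes with permutations of the registers. It \emph{lives on} a subspace $G$ if each $\Xi_k$ is supported on $G^{\otimes k}$. Batches are merged by shuffling:
\[
(\Xi*\Theta)_k=\sum_{j=0}^k\operatorname{Sym}(\Xi_j\otimes\Theta_{k-j}),
\]
where $\operatorname{Sym}$ averages over conjugation by permutations. We use the same formula for operators that are not positive, and we regard a matrix $X$ on $H$ as an operator in the sector $k=1$. The product is commutative and associative, and $\|\Xi*\Theta\|_1\le\|\Xi\|_1\|\Theta\|_1$. For $A\ge0$ the \emph{Poisson batch} is
\[
\Omega_A=e^{-\Tr A}\bigoplus_k\frac{A^{\otimes k}}{k!},\qquad\text{so that}\qquad \Omega_A*\Omega_{A'}=\Omega_{A+A'} .
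\]
Let $\widehat X$ be the sum of $X$ over all registers. For orthonormal vectors $v$, the counts $\widehat{|v\rangle\langle v|}$ in $\Omega_A$ are independent Poisson variables with means $\langle v|A|v\rangle$.

We use the following facts from \cite{stanley,ow}. Schur--Weyl duality splits $H^{\otimes k}$ by projectors $\Pi_\lambda$, indexed by partitions $\lambda$ of $k$ with at most $D$ rows. They span the operators that commute with all permutations and all $U^{\otimes k}$. The outcome of the measurement $\{\Pi_\lambda\}$ is the \emph{shape}. Its row lengths are $\lambda_i$ and its column lengths are $\lambda'_i$. The shape of $\Omega_A$ has the law
\begin{equation}\label{eq:shape}
\Pr[\lambda]=e^{-\Tr A}g_\lambda s_\lambda(A).
\end{equation}
Here $s_\lambda(A)$ is the Schur polynomial in the eigenvalues of $A$, and $|\lambda|!\,g_\lambda$ is the number of standard tableaux of shape $\lambda$. The Littlewood--Richardson coefficients $c^\lambda_{\nu\xi}\ge0$ satisfy
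\[
s_\nu s_\xi=\sum_\lambda c^\lambda_{\nu\xi}s_\lambda,\qquad
g_\nu g_\xi=\sum_\lambda c^\lambda_{\nu\xi}g_\lambda,\qquad
s_{\lambda/\nu}=\sum_\xi c^\lambda_{\nu\xi}s_\xi .
\]
They vanish unless $\nu,\xi\subseteq\lambda$ and $\lambda_1\le\nu_1+\xi_1$. Also $s_\lambda(A\oplus Y)=\sum_\nu s_{\lambda/\nu}(A)s_\nu(Y)$.

Measuring $\Omega_A$ or $\omega^{\otimes n}$ in its eigenbasis gives a word with independent letters. The shape and the letter counts of the quantum state have the same joint law as the Robinson--Schensted--Knuth (RSK) shape and the letter counts of this word. By Greene's theorem, $\lambda_1$ is the length of the longest weakly increasing subsequence, and $\lambda'_1+\dots+\lambda'_s$ is the largest total length of $s$ disjoint strictly decreasing subsequences. Counting the expected number of monotone subsequences of length $s$ gives
\begin{align}
\Pr[\lambda_1\ge s]&\le\binom{k+s-1}{s}\frac{a^s}{s!}\le\left(\frac{e^2a(k+s)}{s^2}\right)^s&&\text{in }\Omega_{aI_k},\label{eq:row}\\
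\Pr[\lambda'_1\ge s]&\le\frac{(\Tr A)^s}{s!^2}\le\left(\frac{e^2\Tr A}{s^2}\right)^s&&\text{in }\Omega_A.\label{eq:col}
\end{align}

\subsection{Moment Inequalities}

Let $q\ge2$. A Poisson variable $Z$ with mean $a$ satisfies $\Lq{Z-a}\le C(\sqrt{qa}+q)$. If $w$ is a uniform unit vector in $\mathbb C^k$, $z$ is a fixed vector and $X\ge0$, then
\begin{equation}\label{eq:sphere}
\Lq{\langle z|w\rangle}\le C\sqrt{\frac qk}\,\|z\|,\qquad
\Lq{\langle w|X|w\rangle-\frac{\Tr X}{k}}\le C\,\frac{\sqrt q\,\|X\|_2+q\|X\|}{k}.
\end{equation}
These follow from the corresponding Gaussian bounds \cite{ver}, since the length and direction of a Gaussian vector are independent. A polynomial $Z$ of degree two in independent signs satisfies $\Lq Z\le q\|Z\|_{L^2}$ \cite{od}. Finally, $(|z|-t)_+\le|z|^q/t^{q-1}$ gives
\begin{equation}\label{eq:excess}
\E(|Z|-t)_+\le te^{-q}\qquad\text{whenever } t\ge e\Lq Z .
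\end{equation}

\section{Quantum differential privacy of scrambled measurements}

In this section, we first treat arbitrary inputs and then pure inputs. Throughout, $0<\delta\le\frac12$ and $L=\ln(2n/\delta)$.

\begin{Theorem}\label{thm:main}
There are universal constants $C_0,C\ge1$ with the following property. Put
\[
D_*=\begin{cases}D,& D<C_0(\sqrt n+L),\\ \sqrt{np}+L,& D\ge C_0(\sqrt n+L),\end{cases}
\qquad\quad \kappa=\frac{LD_*}{np},
\]
and
\begin{equation}\label{eq:main}
\epsilon=C\,nd\,L\,(\sqrt\kappa+\kappa).
\end{equation}
If $\epsilon\le L$, then $\mathcal A_M$ satisfies $(\epsilon,\delta)$-QDP for every measurement $M$ of $n$ shots.
\end{Theorem}

Note that $D_*\le C_0\min\{D,\sqrt n+L\}$. Up to powers of $L$, the budget is therefore $d\min\{\sqrt{nD},n^{3/4}\}$ for fixed $p$. In high dimension it is $d(n^{3/4}p^{-1/4}+1/p)$ for every $p$.

The proof bounds the derivative of the log-likelihood, which is described by a random matrix $K$. An entry of $K$ is concentrated if the corresponding eigenvectors of the state occur in many shots. It is also concentrated if they lie in large eigenspaces, because a scrambled measurement cannot single out a direction inside an eigenspace. A general eigenvector has neither property. The main step is to write the state, up to a very small error, as a mixture in which any chosen pair of eigenvectors has one property or the other.

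\subsection{The score matrix}

\begin{Lemma}\label{lem:score}
Let $\omega_s$, $0\le s\le1$, be a smooth path of positive definite states. Let $P_s$ have density $\Tr(M_y\omega_s^{\otimes n})$, and let $S_s=\partial_s\ln\Tr(M_y\omega_s^{\otimes n})$. If $\E_{P_s}(|S_s|-\epsilon)_+\le\epsilon\eta$ for all $s$, then $P_1(\mathcal S)\le e^\epsilon P_0(\mathcal S)+e^\epsilon\eta$ for every event $\mathcal S$.
\end{Lemma}

\begin{proof}
We have $\partial_sP_s(\mathcal S)=\int_{\mathcal S}S_s\,dP_s\le\epsilon(P_s(\mathcal S)+\eta)$. Hence $e^{-\epsilon s}(P_s(\mathcal S)+\eta)$ is nonincreasing.
\end{proof}

Consider a batch of the form
\begin{equation}\label{eq:form}
\Xi=\Omega_A*\Theta,\qquad A\text{ positive definite on a subspace }G,\qquad\Theta\text{ living on }G^\perp .
\end{equation}
Extend $M_y$ by zero outside the sector $n$, and put $f(y)=\Tr(M_y\Xi)$. The measure $f(y)\,dy$ has mass at most one, and $L^q$ norms in this subsection refer to it. The \emph{score matrix} $K=K(y)\ge0$ is the matrix on $G$ defined by
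\[
f(y)\Tr(KX)=\Tr[M_y(X*\Xi)]\qquad\text{for all $X$ on }G .
\]
We write $K_{uv}=\langle u|K|v\rangle$. The score matrix has three properties.

First, it gives the derivative in Lemma~\ref{lem:score}. For $\Xi=\Omega_{n\omega}$ we have $\Xi_n=\pi_n\omega^{\otimes n}$ and $(X*\Xi)_n=\pi_n\operatorname{Sym}(X\otimes\omega^{\otimes(n-1)})$, where $\pi_n=e^{-n}n^n/n!\ge1/(e\sqrt n)$. So $f$ is $\pi_n$ times the output density, and
\begin{equation}\label{eq:S}
S=n\Tr(K\,\partial_s\omega).
\end{equation}

Second, it is a conditional expectation. Decompose each $H^{\otimes k}$ according to which registers lie in $G$. The batch \eqref{eq:form} is block diagonal, with blocks proportional to $A^{\otimes j}\otimes\Theta_{k-j}$. Comparing blocks gives $(A^{1/2}XA^{1/2})*\Xi=\Xi^{1/2}\widehat X\,\Xi^{1/2}$. In particular, $\Tr[M_y(X*\Xi)]$ vanishes wherever $f$ does. Let $\langle\cdot\rangle_y$ be the expectation in the state $\Xi^{1/2}M_y\Xi^{1/2}/f(y)$. Then
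\begin{equation}\label{eq:cond}
\Tr(KA^{1/2}XA^{1/2})=\langle\widehat X\rangle_y .
\end{equation}
These states integrate to $\Xi_n$ against $f\,dy$. For a Hermitian $O$ that preserves the sectors, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int f(y)\,|\langle O\rangle_y|^q\,dy\le\Tr(\Xi_n|O|^q)\le\Tr(\Xi|O|^q).
\end{equation}

Third, it inherits the symmetries of $A$. Let $R$ be a unitary on $G$ that commutes with $A$, extended by the identity on $G^\perp$. The map $(x,U)\mapsto(x,UR)$ preserves $f\,dy$ and sends $K$ to $R^\dagger KR$. Hence
\begin{equation}\label{eq:inv}
K\text{ and }R^\dagger KR\text{ have the same distribution.}
\end{equation}
This is the only place where scrambling is used.

Fix $q\ge2$ and $h>0$. Call a unit eigenvector $v$ of $A$, with eigenvalue $a$, \emph{protected} if one of the following holds:
\begin{itemize}
\item[(i)] $a\ge h$;
\item[(ii)] $v$ lies in a subspace $B_v$ of its eigenspace such that $\mu=a\dim B_v$ satisfies $a+\sqrt\mu+q\le\mu/h$.
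\end{itemize}

\begin{Lemma}\label{lem:protected}
Let $\Xi$ be as in \eqref{eq:form}, and put $t_0=\sqrt{q/h}+q/h$. If $v$ is protected, then $\Lq{K_{vv}-1}\le Ct_0$. Suppose that $u\perp v$ are both protected, with $B_v\perp u$ and $B_u\perp v$ whenever (ii) is used. Then $\Lq{K_{uv}}\le Ct_0$.
\end{Lemma}

\begin{proof}
Suppose that $v$ satisfies (i). By \eqref{eq:cond}, $aK_{vv}$ is the expectation $\langle\cdot\rangle_y$ of a count that is Poisson with mean $a$ in $\Xi$. Then \eqref{eq:jensen} gives $\Lq{K_{vv}-1}\le C(\sqrt{qa}+q)/a\le Ct_0$.

Suppose that both $u$ and $v$ satisfy (i), with eigenvalues $a_u,a_v$. Take $X=\zeta|v\rangle\langle u|+\bar\zeta|u\rangle\langle v|$ with $\zeta\in\{1,\mathrm i\}$. Then $\langle\widehat X\rangle_y=2\sqrt{a_ua_v}\operatorname{Re}(\zeta K_{uv})$. In $\Xi$, the observable $\widehat X$ is the difference of two Poisson variables with mean $(a_u+a_v)/2$. Hence
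\[
\Lq{K_{uv}}\le C\,\frac{\sqrt{q(a_u+a_v)}+q}{\sqrt{a_ua_v}}\le Ct_0 .
\]

Now suppose that $v$ satisfies (ii). Write $B=B_v$ and $k=\dim B$, and let $P_B$ be the projector onto $B$. Put $K_B=P_BKP_B$, $\bar K=\Tr K_B/k$ and $\beta=\|K_B\|/k$. Since $\mu\bar K=\langle\widehat{P_B}\rangle_y$ and $\mu\ge h$, the Poisson bound gives $\Lq{\bar K-1}\le Ct_0$.

Let $O$ be the observable that returns the first row length of the shape of the registers lying in $B$. No letter occurs more than $\xi_1$ times in a tableau of shape $\xi$, so $\widehat{|w\rangle\langle w|}\le O$ for every unit vector $w\in B$. Thus $a\|K_B\|\le\langle O\rangle_y$. In $\Xi$, the observable $O$ is distributed as $\lambda_1$ in $\Omega_{aI_k}$. By \eqref{eq:row} and \eqref{eq:jensen},
\[
\Lq\beta\le C\,\frac{a+\sqrt\mu+q}{\mu}\le\frac Ch .
\]
By \eqref{eq:inv}, we may replace $v$ by an independent uniform unit vector of $B$. Positivity of $K$ gives $\|K_B\|_2^2\le k^2\beta\bar K$ and $\|P_BKu\|^2\le k\beta K_{uu}$. Therefore \eqref{eq:sphere} yields
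\[
\Lq{K_{vv}-\bar K}\le C\Lq{\sqrt{q\beta\bar K}+q\beta},\qquad
\Lq{K_{uv}}\le C\Lq{\sqrt{q\beta K_{uu}}}.
\]
The Cauchy--Schwarz inequality and $\sqrt{(q/h)(1+t_0)}\le t_0$ bound the first quantity by $Ct_0$. This completes the diagonal bound. Applied to $u$, that bound gives $\Lq{K_{uu}}\le1+Ct_0$, so the second quantity is also at most $Ct_0$. The case where only $u$ satisfies (ii) is symmetric.
\end{proof}

\subsection{Hidden eigenspaces in depolarizing noise}

The next lemma is the core of the proof. It says that pure noise is almost exactly a mixture of batches with a large eigenspace, whose eigenvalue $a$ we may choose. This eigenvalue can be far above the noise level $b$, and the eigenspace still carries a constant fraction of the registers.

Nothing like this holds classically, since uniform samples from a very large alphabet contain no repetitions. The lemma is reminiscent of the failure of Cram\'er's theorem in free probability \cite{bv}. Our construction is a Schur process \cite{okre}.

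\begin{Lemma}\label{lem:hidden}
Let $N\ge1$, $b>0$, $m_0=Nb$ and $\ell=\lceil5\sqrt{m_0}+q\rceil$. Suppose that $b\le a\le m_0/(20\ell)$, and put $J=\lfloor m_0/(8a)\rfloor$. Then $\Omega_{bI_N}$ is within $12e^{-q}$ in trace norm of a mixture of batches $\Omega_{aP_V}*\Theta$. In each of them, $V\subset\mathbb C^N$ has dimension $J$ and $\Theta$ lives on $V^\perp$.
\end{Lemma}

\begin{proof}
Note that $1\le J\le N/8$. If $a=b$, take $\Theta=\Omega_{bP_{V^\perp}}$. So assume $u=b/a<1$.

\emph{Step 1: reduction to shapes.} For $\nu$ with at most $N-J$ rows, let $\Theta_\nu$ be the normalized projector $\Pi_\nu$ on $(\mathbb C^{N-J})^{\otimes|\nu|}$. We claim that the shape of $\Omega_{aI_J}*\Theta_\nu$ has the law
\begin{equation}\label{eq:T}
T(\nu,\lambda)=e^{-aJ}s_{\lambda/\nu}(aI_J)\,\frac{g_\lambda}{g_\nu}.
\end{equation}
Take $Y\ge0$ on $\mathbb C^{N-J}$. Averaging $\Omega_Y$ over the unitaries of $\mathbb C^{N-J}$ gives $\sum_\nu e^{-\Tr Y}g_\nu s_\nu(Y)\Theta_\nu$. This averaging does not change the law of the shape of $\Omega_{aI_J}*\Omega_Y$. By \eqref{eq:shape}, that law is $e^{-aJ-\Tr Y}g_\lambda\sum_\nu s_{\lambda/\nu}(aI_J)s_\nu(Y)$. The polynomials $s_\nu(Y)$ are linearly independent, which proves \eqref{eq:T}.

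A unitarily invariant batch is determined by the law of its shape. The trace norm distance between two such batches is twice the total variation distance between their laws. We will average $\Omega_{aI_J}*\Theta_\nu$ over a random $\nu$ and over all unitaries of $\mathbb C^N$. It therefore suffices to find a random $\nu$ such that $\tilde\lambda\sim T(\nu,\cdot)$ is within $6e^{-q}$ in total variation of the shape of $\Omega_{bI_N}$.

\emph{Step 2: the choice of $\nu$.} Let $\lambda$ be the shape of $\Omega_{bI_N}$. Independently, draw a partition $\theta$ with probability
\[
(1-u)^{NJ}s_\theta(a^{-1}I_J)\,s_\theta(bI_N).
\]
These probabilities sum to one by the Cauchy identity. Given $\lambda$ and $\theta$, draw $\Lambda$ with probability $c^\Lambda_{\lambda\theta}s_\Lambda(bI_N)/(s_\lambda(bI_N)s_\theta(bI_N))$. Delete the first $J$ rows of $\Lambda$ to obtain
\[
\nu=(\Lambda_{J+1},\dots,\Lambda_N).
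\]
Summing over $\theta$ shows that, as a function of $\lambda$,
\begin{equation}\label{eq:post}
\Pr[\lambda\mid\Lambda]\ \propto\ g_\lambda\,s_{\Lambda/\lambda}(a^{-1}I_J).
\end{equation}
In particular, every column of $\Lambda/\lambda$ has at most $J$ boxes, so $\nu_1\le\lambda_1$. Also $\Lambda_J\ge\theta_J$.

\emph{Step 3: an exact factorization.} Fix $\Lambda$ and put $w=\Lambda_J$. We show that every partition $\lambda$ with $\lambda_1\le w$ satisfies
\begin{equation}\label{eq:factor}
s_{\Lambda/\lambda}(a^{-1}I_J)=a^{-Jw}s_\alpha(a^{-1}I_J)\,s_{\lambda/\nu}(aI_J),\qquad\alpha=(\Lambda_1-w,\dots,\Lambda_J-w).
\end{equation}
Take a semistandard tableau of shape $\Lambda/\lambda$ with entries at most $J$, and cut it after column $w$. The right part has the straight shape $\alpha$, so its entries in row $i$ are at least $i$. Every nonempty column of the left part extends at least to row $J$, so its entries in a row $i\le J$ are at most $i$. The row conditions across the cut therefore hold automatically, and the two parts can be filled independently.

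The right part contributes $s_\alpha(a^{-1}I_J)$. By the dual Jacobi--Trudi identity, the left part contributes
\[
\det\left[\mathsf e_{J+\nu'_i-\lambda'_j-i+j}(a^{-1}I_J)\right]_{i,j\le w},
\]
where $\mathsf e_k$ is the elementary symmetric polynomial. For every integer $k$ we have $\mathsf e_{J-k}(a^{-1}I_J)=a^{-J}\mathsf e_k(aI_J)$. The determinant thus equals
\[
a^{-Jw}\det\left[\mathsf e_{\lambda'_j-\nu'_i-j+i}(aI_J)\right]_{i,j\le w}=a^{-Jw}s_{\lambda/\nu}(aI_J).
\]
These determinant formulas remain valid, with value zero, when a containment of shapes fails. This proves \eqref{eq:factor}.

By \eqref{eq:T}--\eqref{eq:factor}, the conditional laws of $\lambda$ and $\tilde\lambda$ given $\Lambda$ are proportional on the partitions with first row at most $\Lambda_J$. If two probability laws are proportional on a set, their total variation distance is at most the sum of their masses outside it. So the distance between the laws of $\lambda$ and $\tilde\lambda$ is at most
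\begin{equation}\label{eq:tv}
\Pr[\lambda_1>\Lambda_J]+\Pr[\tilde\lambda_1>\Lambda_J].
\end{equation}

\emph{Step 4: the first rows are short.} We can sample from $T(\nu,\cdot)$ in two stages. First draw the shape $\xi$ of $\Omega_{aI_J}$. Then draw $\tilde\lambda$ with probability $c^{\tilde\lambda}_{\nu\xi}g_{\tilde\lambda}/(g_\nu g_\xi)$. Hence $\tilde\lambda_1\le\nu_1+\xi_1\le\lambda_1+\xi_1$.

Both $b(N+\ell)$ and $a(J+\ell)$ are at most $1.05\,m_0$, and $\ell^2\ge25m_0$. By \eqref{eq:row}, each of the events $\lambda_1\ge\ell$ and $\xi_1\ge\ell$ has probability at most $e^{-\ell}$. If we show that $\Pr[\theta_J<2\ell]\le e^{-\ell}$, then each term of \eqref{eq:tv} is at most $3e^{-q}$, as required.

\emph{Step 5: the row $\theta_J$ is long.} The partition $\theta$ is the RSK shape of an $N\times J$ matrix of independent geometric variables \cite{stanley,joh}. Equivalently, it is the shape of a word over $\{1,\dots,J\}$ made of $N$ weakly increasing blocks, in which each letter appears in each block independently with probability $u$. By Greene's theorem, $\theta_J\ge2\ell$ if the word contains $2\ell$ disjoint copies of the subsequence $J,J-1,\dots,1$.

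Extend the word to infinitely many blocks, and choose these copies greedily. Copy $i$ takes its $j$th letter from block $t(i,j)$, the first block after $\max\{t(i-1,j),t(i,j-1)\}$ that contains this letter. Here $t(0,j)=t(i,0)=0$. Each search inspects new matrix entries, so the waiting times are independent geometric variables $\Gamma$ with mean $1/u$. Each is stochastically at most $1+Z/u$ with $Z$ standard exponential, so $\E e^{u\Gamma/2}\le2\sqrt e$.

The recursion expresses $t(2\ell,J)$ as a maximum, over at most $2^{2\ell+J}$ lattice paths, of a sum of fewer than $2\ell+J$ waiting times. Since $uN=m_0/a\ge20\ell$ and $J\le uN/8$,
\[
\Pr[\theta_J<2\ell]\le\Pr[t(2\ell,J)>N]\le(4\sqrt e)^{2\ell+J}e^{-uN/2}\le e^{4\ell-uN/4}\le e^{-\ell}.\qedhere
\]
\end{proof}

To apply Lemma~\ref{lem:hidden}, we need a large subspace that contains only noise. An input of full rank leaves none, but the next lemma creates one. It uses the fact that a shape with few rows behaves like a state of low rank, as in the quasi-purification of \cite{pstw}.

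\begin{Lemma}\label{lem:rank}
Let $Y\ge0$ with $\Tr Y\le n$, and let $r=\lceil5\sqrt n+q\rceil$. Then $\Omega_Y$ is within $2e^{-q}$ in trace norm of a mixture of batches, each living on a subspace of the range of $Y$ of dimension at most $r$.
\end{Lemma}

\begin{proof}
We may assume that the dimension exceeds $r$. By \eqref{eq:col}, conditioning on $\lambda'_1\le r$ changes $\Omega_Y$ by at most $2e^{-q}$. The conditioned batch is a nonnegative combination of the operators $Y^{\otimes k}\Pi_\lambda$ with $\lambda'_1\le r$.

Let $P$ be a uniformly random projector of rank $r$. By invariance, $\E P^{\otimes k}=\sum_\lambda c_\lambda\Pi_\lambda$, and $c_\lambda>0$ when $\lambda'_1\le r$. Hence
\[
Y^{\otimes k}\Pi_\lambda=c_\lambda^{-1}\,\E\left[(Y^{1/2}PY^{1/2})^{\otimes k}\Pi_\lambda\right].
\]
The operator in brackets is positive, commutes with permutations, and lives on the range of $Y^{1/2}P$.
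\end{proof}

\subsection{The privacy budget for arbitrary inputs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=C_1L$, with $C_1$ a large constant fixed at the end. Put $r=\lceil5\sqrt n+q\rceil$ and $b=np/D$. Choose $C_0$ so that $C_0(\sqrt n+L)\ge2r+4$.

If $D<C_0(\sqrt n+L)$, put $h=b$. Otherwise put
\[
N=\lfloor D/4\rfloor,\qquad m_0=Nb\in[np/8,\,np/4],\qquad\ell=\lceil5\sqrt{m_0}+q\rceil,\qquad h=\frac{m_0}{20\ell}.
\]
In both cases $1/n\le1/h\le CC_1D_*/(np)$. Let $t=C_2(\sqrt{q/h}+q/h)$, where $C_2\ge1$ is at least $e$ times the constant of Lemma~\ref{lem:protected}. Then $t\ge n^{-1/2}$.

Fix any depolarized state $\omega$. The matrix $A=n\omega$ has orthonormal eigenvectors $v_i$ with eigenvalues $a_i\ge b$. Let $K$ be the score matrix of $\Omega_A$ in this basis, and let $\E$ refer to the output law for $\omega$.

\emph{Step 1: single entries.} We claim that, for all $i$ and $j$,
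\begin{equation}\label{eq:entry}
\E\left(|(K-I)_{ij}|-t\right)_+\le\gamma t,\qquad\gamma=Cne^{-q}.
\end{equation}
Fix $i$ and $j$, possibly equal. We first approximate $\Omega_A$ by a mixture of batches \eqref{eq:form} in which $v_i$ and $v_j$ are protected. If $D<C_0(\sqrt n+L)$, they already satisfy (i).

Otherwise let $G_0=\operatorname{span}\{v_i,v_j\}$, and let $A_0$ be the restriction of $A$ to $G_0$. Then
\[
\Omega_A=\Omega_{A_0}*\Omega_{bP_{G_0^\perp}}*\Omega_Y
\]
for some $Y\ge0$ on $G_0^\perp$. By Lemma~\ref{lem:rank}, replace $\Omega_Y$ by a mixture of batches living on subspaces $W\subset G_0^\perp$ with $\dim W\le r$. Since $D-r-2\ge2N$, for each $W$ there are two $N$-dimensional subspaces orthogonal to each other and to $G_0\oplus W$. Assign one of them, $Q_k$, to each index $k\in\{i,j\}$.

If $a_k\ge h$, put $V_k=0$. If $a_k<h$, apply Lemma~\ref{lem:hidden} with $a=a_k$ to the factor $\Omega_{bP_{Q_k}}$ of $\Omega_{bP_{G_0^\perp}}$. This produces a subspace $V_k\subset Q_k$. The space $B_{v_k}=\mathbb Cv_k\oplus V_k$ then has $\mu=a_k(J+1)\in[m_0/8,m_0/4]$. Since $a_k<h\le\sqrt{m_0}/100$, we get $a_k+\sqrt\mu+q\le\ell\le\mu/h$.

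Thus $\Omega_A$ is within $26e^{-q}$ of a mixture of batches $\Omega_{A'}*\Theta$ of the form \eqref{eq:form}, with $A'=A_0+\sum_{k\in\{i,j\}}a_kP_{V_k}$. Each of them satisfies the hypotheses of Lemma~\ref{lem:protected} for $v_i$ and $v_j$.

With $X=|v_j\rangle\langle v_i|$, define
\[
\Phi(\Xi)=\int\Big(\big|\Tr[M_y(X*\Xi-(\Tr X)\,\Xi)]\big|-t\Tr[M_y\Xi]\Big)_+dy .
\]
This functional is convex. It is $(2+t)$-Lipschitz in trace norm, because $\int|\Tr(M_yZ)|\,dy\le\|Z\|_1$ for every $Z$. On each component of the mixture, $\Phi\le te^{-q}$ by Lemma~\ref{lem:protected} and \eqref{eq:excess}. Hence $\Phi(\Omega_A)\le C(1+t)e^{-q}$. The left side of \eqref{eq:entry} equals $\Phi(\Omega_A)/\pi_n$, and $1+t\le2t\sqrt n$. This proves \eqref{eq:entry}. We take $C_1$ large enough that $\gamma\le1$.

\emph{Step 2: arbitrary directions.} A union bound over the entries would bring back the dimension, so we average instead. Let $\psi=\sum_i\psi_iv_i$ be a unit vector, and put $w_i=|\psi_i|^2$. Write
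\[
\langle\psi|K-I|\psi\rangle=\sum_iw_i(K_{ii}-1)+Z,\qquad Z=\sum_{i\ne j}\bar\psi_i\psi_jK_{ij},\qquad\Sigma^2=\sum_{i\ne j}w_iw_j|K_{ij}|^2 .
\]
Convexity and \eqref{eq:entry} give
\begin{equation}\label{eq:a}
\E\Big(\Big|\sum_iw_i(K_{ii}-1)\Big|-t\Big)_+\le\gamma t .
\end{equation}
By \eqref{eq:inv}, we may multiply each $K_{ij}$ by $s_is_j$, where the $s_i$ are independent random signs. This leaves $\Sigma$ unchanged. Given $K$, it turns $Z$ into a polynomial of degree two in the signs, with $L^2$ norm at most $\sqrt2\,\Sigma$. So \eqref{eq:excess} gives
\begin{equation}\label{eq:b}
\E(|Z|-4q\Sigma)_+\le4qe^{-q}\,\E\Sigma .
\end{equation}
To bound $\Sigma$, put
\[
t_1=1+t,\qquad\chi=\sum_{i\ne j}w_iw_j\mathbf 1[|K_{ij}|>2t],\qquad\chi'=\sum_iw_i(K_{ii}-t_1)_+ .
\]
By \eqref{eq:entry}, $\E\chi\le\gamma$ and $\E\chi'\le\gamma t_1$. For the entries larger than $2t$ we use $|K_{ij}|^2\le K_{ii}K_{jj}$. This gives $\Sigma^2\le4t^2+t_1^2\chi+2t_1\chi'+\chi'^2$. Taking square roots term by term,
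\begin{equation}\label{eq:c}
\E(\Sigma-2t)_+\le t_1\sqrt\gamma+t_1\sqrt{2\gamma}+t_1\gamma\le4t_1\sqrt\gamma .
\end{equation}
Combining \eqref{eq:a}--\eqref{eq:c}, we obtain for every unit vector $\psi$
\begin{equation}\label{eq:dir}
\E\left(|\langle\psi|K-I|\psi\rangle|-9qt\right)_+\le Cqt_1\sqrt\gamma\le Cqt\,ne^{-q/2}.
\end{equation}

\emph{Step 3: privacy.} Let $\rho,\sigma$ be neighbors, and put $\omega_s=\Dep((1-s)\sigma+s\rho)$. The derivative $\partial_s\omega_s$ is traceless, and its spectral decomposition $\sum_kc_k|\psi_k\rangle\langle\psi_k|$ has $\sum_k|c_k|\le2d$. By \eqref{eq:S}, $S_s=n\sum_kc_k\langle\psi_k|K-I|\psi_k\rangle$.

By \eqref{eq:dir}, Lemma~\ref{lem:score} applies with budget $18ndqt$ and $\eta=Cne^{-q/2}$, where $C$ does not depend on $C_1$. Choose $C_1$ so that $e^L\eta\le\delta$. For a suitable constant in \eqref{eq:main}, we have $18ndqt\le\epsilon\le L$. The theorem follows.
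\end{proof}

\subsection{The privacy budget for pure inputs}

Amplitude and angle encodings followed by a unitary circuit produce pure states. For these, no scrambled measurement leaks faster than the usual shot-noise rate $\sqrt n$.

\begin{Theorem}\label{thm:pure}
Put $\epsilon=CLd\sqrt{n/p}$, with $C$ a suitable universal constant. If $\epsilon\le L$, then $\mathcal A_M$ satisfies $(\epsilon,\delta)$-QDP on pure inputs, for every $D$ and every $M$.
\end{Theorem}

\begin{proof}
We may assume $p\le1/3$, since further depolarizing noise can be absorbed into $M$. Join the two inputs by a geodesic of pure states, of angle at most $\pi d/2$. At a point $\phi$ of this path, \eqref{eq:S} gives $|S|\le\pi nd\,|K_{\psi\phi}|$ for some unit vector $\psi\perp\phi$. The matrix $A=n\omega$ has eigenvalue $a\ge2n/3$ on $\phi$ and eigenvalue $b=np/D$ on $B=\phi^\perp$.

Let $v$ range over an orthonormal basis of $B$. Put $X_v=|\phi\rangle\langle v|$ and $O=\sum_v\widehat{X_v}^\dagger\widehat{X_v}$. By \eqref{eq:cond} and the Cauchy--Schwarz inequality,
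\[
ab\,\|P_BK\phi\|^2=\sum_v|\langle\widehat{X_v}\rangle_y|^2\le\langle O\rangle_y .
\]
Consider the subspace where exactly $k$ registers equal $\phi$. There, $O$ is $n-k$ plus the sum of the transpositions that exchange a register in $\phi$ with a register in $B$.

Let $\lambda$ be the shape of all registers and $\nu$ the shape of those in $B$. By Pieri's rule, $\lambda/\nu$ consists of $k$ boxes in distinct columns. The sum of all transpositions acts on a shape as the sum of its contents, where the content of a box is its column index minus its row index \cite{ov}. Subtracting the transpositions inside each group gives
\[
O=n-k+\sum_{\square\in\lambda/\nu}\operatorname{content}(\square)-\binom k2\le n-k+k(\lambda_1-k)\le n(1+\lambda_1-k).
\]
For the first inequality, note that the $k$ contents sum to at most $(\lambda_1-1)+\dots+(\lambda_1-k)$.

In the RSK description, make $\phi$ the smallest letter. A weakly increasing subsequence takes letters $\phi$ from a prefix and other letters from the remaining suffix. So $\lambda_1-k$ is at most the largest excess of other letters over letters $\phi$ in a suffix. This is the maximum of a $\pm1$ random walk that steps up with probability at most $1/3$. Hence $\Pr[\lambda_1-k\ge s]\le2^{-s}$, and $\Tr(\omega^{\otimes n}O^q)\le(Cnq)^q$.

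Divide the first inequality of \eqref{eq:jensen} by $\pi_n$, and use \eqref{eq:inv} and \eqref{eq:sphere} on $B$. Under the output law,
\[
\Lq{K_{\psi\phi}}\le C\sqrt{\frac q{D-1}}\sqrt{\frac{nq}{ab}}\le\frac{Cq}{\sqrt{np}} .
\]
Thus $\Lq S\le Cqd\sqrt{n/p}$. Take $q=2L$, and apply \eqref{eq:excess} and Lemma~\ref{lem:score} with $\eta=e^{-q}$.
\end{proof}

\subsection{Consequences for quantum algorithms}

\begin{Corollary}\label{cor:cov}
Every covariant measurement of $\Dep(\rho)^{\otimes n}$ satisfies the guarantees of Theorems~\ref{thm:main} and~\ref{thm:pure}, with no scrambling.
\end{Corollary}

\begin{proof}
Let $(x,U)$ be the output of $\mathcal A_M$. By covariance, $U^{-1}\cdot x$ has the law of the unscrambled outcome. Post-processing preserves privacy.
\end{proof}

This covers weak Schur sampling, Keyl's tomography algorithm \cite{ow}, the measurements of \cite{hhjwy}, and the complete list of vectors observed by classical shadows in Haar-random bases \cite{hkp}.

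Algorithms that are not covariant, or that do not tolerate noise, can also be handled. A \emph{unitarily invariant task} assigns a set $\mathcal G(\rho)$ of correct answers to each state in a unitarily invariant family, with $\mathcal G(U\rho U^\dagger)=U\cdot\mathcal G(\rho)$. Examples are tomography in any invariant loss, principal component analysis, entropy estimation and rank testing.

\begin{Corollary}\label{cor:task}
Suppose that a measurement of $n$ noiseless copies solves a unitarily invariant task with failure probability at most $\beta\in(0,1)$. Then an $(\epsilon,\delta)$-QDP mechanism solves it from $n$ copies with failure probability at most $2\beta$. Provided that $\epsilon\le L$, we may take $\epsilon=CL^3n^{3/2}d/\beta$ in every dimension, and $\epsilon=CL^3nd/\beta$ if $D\ge C_0(\sqrt n+L)$.
\end{Corollary}

\begin{proof}
Run $\mathcal A_M$ with $p=\beta/n$ and output $U^{-1}\cdot x$. With probability at least $1-\beta$ no shot is depolarized, and $M$ then receives $n$ copies of $U\rho U^\dagger$. Privacy follows from Theorem~\ref{thm:main} with $\kappa=LD_*/\beta$.
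\end{proof}

\section{Tightness analysis}

In this section, we show that the dependence on the number of shots cannot be improved, and we examine the remaining assumptions.

\subsection{The impact of the number of shots}

\begin{Theorem}\label{thm:lower}
Let $1/n\le p\le1/2$ and $0<d\le1$. There is a covariant measurement of $\Dep(\rho)^{\otimes n}$ with the following properties. If it satisfies $(\epsilon,\delta)$-QDP, then
\[
\epsilon+2\delta\ge c\min\left\{1,\ d\sqrt{\frac{n\min\{D,\sqrt{np}\}}{pL}}\right\}.
\]
If it satisfies $(\epsilon,\delta)$-QDP on pure inputs, then $\epsilon+2\delta\ge c\min\{1,d\sqrt{n/L}\}$.
\end{Theorem}

\begin{proof}
We use a Gaussian form of the pretty good measurement; compare \cite{pstw,nz}. Put $r=\lceil5\sqrt{np}+L\rceil+1$. Let $W=ZZ^\dagger$, where $Z$ is a $D\times r$ standard complex Gaussian matrix. Then $\E W^{\otimes n}=\sum_\lambda c_\lambda\Pi_\lambda$, with $c_\lambda>0$ exactly when $\lambda'_1\le r$. Let $\Pi$ be the sum of these $\Pi_\lambda$. Define
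\[
M(dW)=\sum_{\lambda'_1\le r}c_\lambda^{-1}\Pi_\lambda W^{\otimes n}\Pr(dW),
\]
and add a failure outcome with operator $I-\Pi$. This measurement is covariant.

Suppose that the input has rank at most two. Failure requires a strictly decreasing subsequence of length $r-1$ among letters of total probability at most $p$. Its probability is therefore at most $(np)^{r-1}/(r-1)!^2\le e^{-L}\le\delta$.

Fix a unit vector $\psi$, and let $k=\widehat{|\psi\rangle\langle\psi|}$. For $s\ge0$, the weight $e^{-s\langle\psi|W|\psi\rangle}$ rescales one row of $Z$, which gives
\[
\int e^{-s\langle\psi|W|\psi\rangle}M(dW)=(1+s)^{-r-k}\,\Pi .
\]
By analytic continuation this also holds at $s=-\mathrm it$. Put $z=\langle\psi|\Dep(\rho)|\psi\rangle$, so that $k$ is binomial with parameters $n$ and $z$. Consider the statistic $e^{\mathrm it\langle\psi|W|\psi\rangle}$, set to zero on failure. Since $k$ commutes with $\Pi$, its mean is within $\delta$ of
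\[
\varphi(z)=(1-\mathrm it)^{-r}\left(\frac{1-\mathrm i(1-z)t}{1-\mathrm it}\right)^n .
\]
Privacy bounds the total variation distance between neighbors by $\epsilon+\delta$. So two neighbors with parameters $z_0,z_1$ satisfy $|\varphi(z_0)-\varphi(z_1)|\le2\epsilon+4\delta$.

Suppose that $z_1-z_0=(1-p)d$, and choose $t=\min\{\frac12(r+nz_0)^{-1/2},1/(nd)\}$. Then $|\varphi(z_0)|^2\ge e^{-rt^2}(1-2nz_0t^2)\ge1/4$. The arguments of $\varphi(z_0)$ and $\varphi(z_1)$ differ by
\[
n\left[\arctan((1-z_0)t)-\arctan((1-z_1)t)\right]\in[ndt/4,\,1].
\]
It follows that
\[
\epsilon+2\delta\ge c\,ndt\ge c\min\left\{1,\frac{nd}{\sqrt{r+nz_0}}\right\}.
\]

For the first claim, take $\rho=|\phi\rangle\langle\phi|$ and $\sigma=(1-d)\rho+d|\psi\rangle\langle\psi|$ with $\psi\perp\phi$. Then $z_0=p/D$ and $r+nz_0\le CLnp/\min\{D,\sqrt{np}\}$. For the second, take pure states at distance $d$, and let $\psi$ be the top eigenvector of $\sigma-\rho$. Then $r+nz_0\le CLn$.
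\end{proof}

In the regime $\delta\le\epsilon\le c$, these bounds match Theorems~\ref{thm:main} and~\ref{thm:pure} up to powers of $L$, for fixed $p$ and all $n$ and $D$. When $D\ge C_0(\sqrt n+L)$, the first bound also matches the dependence on $p$ for all $1/n\le p\le1/2$.

For fixed $p$ and high dimension, the number of shots that is safe for every scrambled measurement is thus about $(\epsilon/d)^{4/3}$ for mixed inputs and $(\epsilon/d)^2$ for pure inputs. For example, if $\rho$ is the average of the states of $R$ records, then $d\le1/R$. A constant budget then allows about $R^{4/3}$ shots, more than there are records.

\subsection{The impact of scrambling, quantum noise and $\delta$}

Take $\rho=|1\rangle\langle1|$ and $\sigma=(1-d)\rho+d|2\rangle\langle2|$. This pair shows that each assumption is needed.

\emph{Scrambling.} Measure each shot in the computational basis, with no rotation. The outcome $2$ appears with probability at most $np/D$ under $\rho$, and at least $1-(1-(1-p)d)^n$ under $\sigma$. Any smaller $\delta$ forces $\epsilon\to\infty$ as $D\to\infty$. The same attack works if the measurement may depend on $U$. It also works if $U$ is a published random permutation of the basis. Hence the classical analogue of Theorem~\ref{thm:main} is false.

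\emph{Quantum noise.} Let $p=0$ and $n=2$. The antisymmetric outcome of the swap test has probability $0$ under $\rho$ and $d(1-d)$ under $\sigma$. This covariant measurement needs $\delta\ge d(1-d)$ for every $\epsilon$.

\emph{Positive $\delta$.} Let $n=1$ and let $M$ be the computational basis measurement. The likelihood ratio of $\mathcal A_M$ is continuous in the observed vector $U^\dagger|x\rangle$, and it equals $1+(1-p)dD/p$ at $|2\rangle$. For $\delta=0$ the budget therefore remains \eqref{eq:zy}.

\section{CONCLUSION AND DISCUSSIONS}

We have shown that shot noise protects a depolarized state against every measurement that has no preferred basis, with a budget independent of the number of qubits. For this class of measurements, we have determined up to logarithms how the budget grows with the number of shots. This gives a rigorous and general form to the proposal of \cite{li} that privacy can be controlled by limiting shots.

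Our results concern global depolarizing noise and identically prepared shots. We have not optimized the constants or the powers of $L$. For mixed inputs, the dependence on small $p$ is not shown to be tight when $np<1$ or $\sqrt{np}\ll D\lesssim\sqrt n$, and for pure inputs it is not shown to be tight at all. Covariant algorithms need no scrambling, but the general mechanism uses a Haar-random unitary, which is not efficiently implementable. It would be useful to know whether unitary designs suffice, and whether local noise can replace global noise.

\end{document}
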